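# A FOUR-THIRDS LAW FOR THE CONDITION MEASURE OF A GAUSSIAN MATRIX GAME

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

**1.1** This paper asks how accurately the data of a large random linear program must be known if its optimal solution is to be located to within a given error.

Renegar [9] attached a number to this question. Let $d=(A,b,c)$ stand for the problem $\max\{c^Tx;\ Ax\le b,\ x\ge0\}$. Write $\mathrm{Feas}(d)$, $\mathrm{Opt}(d)$ and $\mathrm{val}(d)$ for its feasible set, optimal set and optimal value, and $\|d\|_\infty$ for the largest absolute value of an entry. His condition measure is

$$C(d,\epsilon):=\|d\|_\infty\big/\sup\{\delta;\ \exists\tilde x \text{ s.t. } \|d'-d\|_\infty<\delta\Rightarrow\exists x'\in \mathrm{Opt}(d'),\ \|x'-\tilde x\|_\infty\le\epsilon\}.\tag{1.1}$$

Thus $\log C(d,\epsilon)$ bits of each entry are needed for an answer with error $\epsilon$.

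Renegar stresses that this measure is global. An ordinary condition number appears only as the limit of $\epsilon\,C(d,\epsilon)$ when $\epsilon\downarrow0$. One may then wonder whether, on a typical instance, the global measure says anything that the limit does not. For the linear program of a square Gaussian matrix game it does. We determine $C(d,\epsilon)$ for all $0<\epsilon\le1$, up to powers of the logarithm of the dimension. Over a wide range it grows like $\epsilon^{-4/3}$.

**1.2** Let $G$ be an $n\times n$ matrix of independent standard normal entries, and let $e$ be the vector of ones. Throughout the paper,

$$d=(A,b,c):=(ee^T+G,\ e,\ e).\tag{1.2}$$

This is the usual linear program for the zero-sum game $G$, with the payoffs shifted by one. Its optimal solution $x^*$ is a multiple of the optimal strategy of the column player.

Put $L:=\ln n$, with $n$ large. The letter $K$ denotes absolute constants, not always the same. We write $a\lesssim b$ for $a\le L^Kb$, and $a\approx b$ if also $b\lesssim a$. "With high probability" means with probability tending to one as $n\to\infty$. Define

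$$\psi(\epsilon):=\mathrm{median}\{1,\ (\epsilon\sqrt n)^{-1/3},\ \sqrt n\}.$$

**Theorem 1.1.** *With high probability, the instance (1.2) satisfies $C(d,\epsilon)\approx\psi(\epsilon)/\epsilon$ for all $0<\epsilon\le1$. That is,*

$$C(d,\epsilon)\approx\begin{cases}n^{1/2}\,\epsilon^{-1}&\text{if }\epsilon\le n^{-2},\\ n^{-1/6}\,\epsilon^{-4/3}&\text{if }n^{-2}\le\epsilon\le n^{-1/2},\\ \epsilon^{-1}&\text{if }n^{-1/2}\le\epsilon\le1.\end{cases}$$

The number of bits needed is thereby known to within $O(\log\log n)$. The condition number is about $\sqrt n$, but it describes only errors below about $n^{-2}$. For comparison, a typical positive coordinate of $x^*$ has size $1/n$.

**1.3** Renegar also gave a polynomial-time algorithm. It takes approximate data $\bar d$ and a bound $\bar\delta$ on their error, and returns an approximate optimal solution with a guaranteed error bound $\bar\epsilon$. We recall it in Section 6.

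**Theorem 1.2.** *There is an absolute constant $\delta_0>0$ such that the following holds with high probability for the instance (1.2). For every input with $0<\bar\delta\le\delta_0$ and $\|\bar d-d\|_\infty\le\bar\delta/2$, Renegar's algorithm returns an error bound $\bar\epsilon$ satisfying*

$$\bar\delta\approx\bar\epsilon/\psi(\bar\epsilon)^3.$$

By Theorem 1.1, every method loses about $\log\psi(\epsilon)$ bits in passing from the data to the solution. The algorithm loses three times as many, up to $O(\log\log n)$.

**1.4** Both theorems follow from a statement about distances. For $2\le p\le\infty$ define

$$\rho_p(\delta):=\sup\{\|x-x^*\|_p;\ x\in\mathrm{Opt}(d'),\ \|d'-d\|_\infty\le\delta\},$$

$$X(\delta):=\{x\ge0;\ Ax\le(1+\delta)e,\ e^Tx\ge\mathrm{val}(d)-\delta\},\qquad\bar\rho_p(\delta):=\max_{x\in X(\delta)}\|x-x^*\|_p .$$

So $\rho_p$ measures exact solutions of nearby problems, and $\bar\rho_p$ measures approximate solutions of the given problem. For $k=2,3$ let

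$$\tau_k(\delta):=\mathrm{median}\{1/n,\ (\delta\sqrt n)^{1/k},\ 1\},\qquad\Phi_p(\tau):=\max\{\tau^{-1/2},\ n^{1/p-1/2}\tau^{-1}\}.$$

**Theorem 1.3.** *With high probability, the instance (1.2) satisfies, for all $2\le p\le\infty$ and $0<\delta\le1/4$,*

$$\rho_p(\delta)\approx\delta\,\Phi_p(\tau_2(\delta)),\qquad\bar\rho_p(\delta)\approx\delta\,\Phi_p(\tau_3(\delta))/\tau_3(\delta).$$

*The lower bound on $\rho_p$ is achieved by an instance which differs from $d$ only in $b$ and has a unique optimal solution.*

In the middle ranges the theorem reads as follows.

| | range of $\delta$ | $p=\infty$ | $p=2$ |
|---|---|---|---|
| $\rho_p(\delta)$ | $n^{-5/2}\le\delta\le n^{-1/2}$ | $n^{-1/8}\delta^{3/4}$ | $n^{-1/4}\delta^{1/2}$ |
| $\bar\rho_p(\delta)$ | $n^{-7/2}\le\delta\le n^{-1/2}$ | $n^{-1/4}\delta^{1/2}$ | $n^{-1/3}\delta^{1/3}$ |

In particular, the choice of norm changes the exponent of $\delta$, and not merely a factor depending on $n$.

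*Remarks.* The following picture may guide the reader through the proofs. About $\tau n$ basic variables are smaller than $\tau$ times their typical size. These cannot move far, being nonnegative. Once they are held fixed, the square basis matrix becomes a rectangular one with $\tau n$ extra rows. The rows of its pseudo-inverse have $\ell_1$-norm about $\tau^{-1/2}$, compared with $\sqrt n$ for the square matrix. A perturbation of size $\delta$ brings into play the scale $\tau^2=\delta\sqrt n$, and this gives $\delta\tau^{-1/2}=n^{-1/8}\delta^{3/4}$.

We treat only square Gaussian games, and we do not determine the powers of $L$. We also leave open whether a polynomial-time algorithm can certify the error bound of Theorem 1.1 on most instances.

**1.5** Earlier probabilistic analyses of conditioning concern other quantities. Dunagan, Spielman and Teng [6] bound the distance to infeasibility, and Cheung and Cucker [4] the distance to a change of optimal basis. Spielman and Teng [10] and Xiong [12] bound the smallest basic variables and related quantities.

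The closest work we know is that of Anagnostides and Sandholm [2]. They treat Gaussian perturbations of any bounded game, a more general model than ours. They show that the distance to equilibrium is at most a polynomial in the dimensions and the inverse noise level, times the duality gap. For the centered game, we show in Section 6 that the best such factor is $\approx n^2$. Bounds of this kind are linear in the perturbation and do not detect the middle ranges above.

The exponent $1/3$ in the table is the analogue of the cubic law which Aldous and Percus [1] predicted for near-optimal random matchings and tours.

We use the theorem of Cosson and Massoulié [5] on the value of a Gaussian game; see also Jonasson [7] and Zhou [13] on random games. Changing variables so that the optimal solution becomes a coordinate is a device of [10] and [2]. It leads us to a model with a planted solution, in the spirit of Todd [11]. The splitting of a vector into blocks in Section 5.2 is borrowed from compressed sensing [3].

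## 2. Relations Between Residuals, Gaps and Distances

In this section we fix notation and record a few deterministic relations.

Let $\kappa:=\min_x\max_y y^TGx$, where $x$ and $y$ range over probability vectors. With probability one the optimal strategies are unique and strictly complementary, and their supports $J$ and $I$ have a common size $m$ [5, Proposition 2.1]. Also, all square submatrices of $G$ and of $A$ are nonsingular.

Scale the two strategies to Euclidean length one and call them $u$ and $v$. Put $B:=G-\kappa ee^T$ and $\lambda:=1+\kappa$. Then

$$A=B+\lambda ee^T,\qquad Bu=-s,\qquad B^Tv=t,$$

where $u,v,s,t\ge0$ have supports $J,I,I^c,J^c$, respectively.

We assume $0.9\le\lambda\le1.1$ and $\|d\|_\infty\le L$. Both hold with high probability; for $\lambda$ see (3.2). Then $\mathrm{val}(d)=1/\lambda$, and the optimal primal and dual solutions are

$$x^*=\alpha u,\quad y^*=\alpha'v,\qquad\alpha:=\frac1{\lambda e^Tu},\quad\alpha':=\frac1{\lambda e^Tv}.$$

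Note that $\alpha,\alpha'\ge1/(2\sqrt n)$.

For $x,\sigma\ge0$ define the *residual* and the *gap* by

$$r:=Bx+\sigma,\qquad\gamma:=v^Tr=t^Tx+v^T\sigma .$$

For $y,\sigma'\ge0$ put $r':=B^Ty-\sigma'$ and $\gamma':=-u^Tr'=s^Ty+u^T\sigma'$. Statements about $x$ become statements about $y$ when $(B,u,v,s,t)$ is replaced by $(-B^T,v,u,t,s)$.

**Lemma 2.1.** *Let $\|d'-d\|_\infty\le\delta\le1/4$, where $d'=(A',b',c')$.*

*(a) The instance $d'$ has an optimal solution, $|\mathrm{val}(d')-1/\lambda|\le K\delta$, and $\|x\|_1\le2$ on $\mathrm{Feas}(d')$.*

*(b) Let $x\in\mathrm{Opt}(d')$ and $\sigma=b'-A'x$, or let $x\in X(\delta)$ and $\sigma=(1+\delta)e-Ax$. Then*

$$\|x\|_1\le4,\qquad|e^T(x-x^*)|\le K\delta,\qquad\|r\|_\infty\le K\delta,\qquad\gamma\le K\sqrt n\,\delta .$$

*The corresponding bounds hold for a dual optimal solution $y$ of $d'$, with $\sigma'=A'^Ty-c'$.*

*(c) If $x$ and $y$ are primal and dual optimal for $d'$, then*

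$$\gamma+\gamma'\le Kn\delta\,\big(\|x-x^*\|_2+\|y-y^*\|_2\big).$$

*Proof.* We have $v^TA\ge\lambda(e^Tv)e^T$. Multiplying $A'x\le b'$ by $v^T$ therefore gives $(\lambda-\delta)e^Tx\le1+\delta$. On the other hand, $\frac{1-\delta}{1+\delta/\lambda}x^*$ is feasible for $d'$. Hence

$$\frac{(1-\delta)^2}{\lambda+\delta}\le\mathrm{val}(d')\le\frac{(1+\delta)^2}{\lambda-\delta},$$

and (a) follows.

For optimal solutions, the bounds on $e^Tx$ and $e^Ty$ follow from $c'^Tx=b'^Ty=\mathrm{val}(d')$. For $x\in X(\delta)$ they follow from the definition and the first paragraph, applied to $(A,(1+\delta)e,e)$. The bound on $r$ comes from

$$r=(A-A')x+(b'-e)+(1-\lambda e^Tx)e,$$

and $r'$ is treated in the same way. Since $\|u\|_1,\|v\|_1\le\sqrt n$, this proves (b).

In (c), complementary slackness gives $y^Tr=y^TBx=x^Tr'$. Therefore

$$\alpha'\gamma+\alpha\gamma'=y^{*T}r-x^{*T}r'=(y^*-y)^Tr+(x-x^*)^Tr'.$$

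Now use $\|r\|_2,\|r'\|_2\le K\sqrt n\,\delta$ and the lower bound on $\alpha,\alpha'$. □

We write $\Pi_u$ and $\Pi_v$ for the orthogonal projections onto $u^\perp$ and $v^\perp$. For a subspace $V$, the projection onto $V$ is $\Pi_V$.

**Lemma 2.2.** *If $\|u\|_\infty\le L/\sqrt n$ and $|e^T(x-x^*)|\le K\delta$, then $\|x-x^*\|_p\lesssim\|\Pi_ux\|_p+\delta$.*

*Proof.* Write $x-x^*=h+\theta u$ with $h=\Pi_ux$. Since $e^Tu\ge1/\|u\|_\infty\ge\sqrt n/L$, we have $|\theta|\lesssim(\delta+\|h\|_1)/\sqrt n$. Finally, $\|u\|_p\le Ln^{1/p-1/2}$ and $\|h\|_1\le n^{1-1/p}\|h\|_p$. □

## 3. Planting the Solution

The vectors $u,v,s,t$ depend on $G$ in a complicated way. In this section we show that we may choose them first and the matrix afterwards.

Define a law $\mathbb P_0$ on tuples $(I,J,u,v,s,t,B)$ as follows. Choose $(I,J)$ uniformly among the pairs of nonempty subsets of $\{1,\dots,n\}$ of equal size. Then choose independently:

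* $u$ and $v$, uniformly on the positive parts of the unit spheres of $\mathbb R^J$ and $\mathbb R^I$;
* $s_i$ for $i\notin I$ and $t_j$ for $j\notin J$, as absolute values of standard normal variables;
* an $n\times n$ matrix $Z$ of standard normal entries.

Set

$$B:=\Pi_vZ\Pi_u-su^T+vt^T.\tag{3.1}$$

Let $M$ be the block $B_{IJ}$, regarded as a map from $u^\perp\cap\mathbb R^J$ to $v^\perp\cap\mathbb R^I$. In orthonormal bases it is a standard normal matrix of order $m-1$, so $\mathbb E(\det M)^2=(m-1)!$.

Let $\mathbb P_1$ be the law with density $(\det M)^2/(m-1)!$ with respect to $\mathbb P_0$. The *profile* $(I,J,u,v,s,t)$ has the same distribution under both laws. Both laws are invariant under the exchange of primal and dual described in Section 2.

**Proposition 3.1.** *If a property of $(I,J,u,v,s,t,B)$ has $\mathbb P_1$-probability tending to one, then it holds with high probability for the tuple determined by $G$.*

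*Proof.* The case of square matrices in [5, Theorem 3.1] states that for all $\omega>0$,

$$\mathbb P(|\kappa|>\omega/n)\le Ke^{-\omega^2/K}+Ke^{-n/K}.\tag{3.2}$$

Also, $e^TGe/n$ is standard normal. So it suffices to bound, for fixed $\omega$, the probability that the property fails while $|\kappa|\le\omega/n$ and $|e^TGe|\le\omega n$. On this set the Gaussian density $\varphi$ satisfies

$$\varphi(G)=\varphi(B)\exp(-\kappa e^TGe+\kappa^2n^2/2)\le e^{2\omega^2}\varphi(B).$$

Fix $(I,J)$, and parametrize $G_{IJ}=\kappa ee^T+M$ by $\kappa,u,v$ and $M$, where $Mu=0$ and $M^Tv=0$. Write $H=G_{IJ}$. Differentiating gives

$$v^T(dH)u=(e^Tu)(e^Tv)\,d\kappa .$$

Up to multiples of $d\kappa$, it also gives

$$\Pi_v(dH)u=-M\,du,\qquad\Pi_u(dH)^Tv=-M^Tdv,\qquad\Pi_v(dH)\Pi_u=\Pi_v(dM)\Pi_u .$$

The Jacobian is therefore $(e^Tu)(e^Tv)(\det M)^2\le n(\det M)^2$. The other blocks of $G$ are translates of those of $B$. These split orthogonally into $s$, $t$ and the remaining components of the first term in (3.1).

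The measure $(\det M)^2\varphi(B)$ on these variables, $\kappa$ excepted, is thus a multiple of $\mathbb P_1$ conditioned on $(I,J)$. Its total mass is

$$4^{-n}\,\mathrm{vol}(S^{m-1})^2\,(2\pi)^{-(2m-1)/2}(m-1)!=4^{-n}\,\frac{2\sqrt2\,\Gamma(\frac{m+1}2)}{\Gamma(\frac m2)}\le2\sqrt n\,4^{-n}.$$

There are at most $\binom{2n}n\le4^n/\sqrt n$ pairs $(I,J)$. Summing over them and integrating over $\kappa$, we find that the probability in question is at most $4\omega e^{2\omega^2}$ times the $\mathbb P_1$-probability of failure. Let $n\to\infty$ and then $\omega\to\infty$. □

Consider the four families $(\sqrt n\,u_j)_{j\in J}$, $(\sqrt n\,v_i)_{i\in I}$, $(s_i)_{i\notin I}$ and $(t_j)_{j\notin J}$. Call the profile *regular* if:

(R1) $n/3\le m\le2n/3$;

(R2) every member of each family lies in $[1/(nL),\,L]$;

(R3) for $L^2\le j\le n/4$, the $j$-th smallest member of each family lies in $[j/(Kn),\,Kj/n]$.

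Call an event *overwhelming* if its probability is at least $1-e^{-L^2/K}$. An intersection of polynomially many such events, with a common $K$, is overwhelming.

**Lemma 3.2.** *(a) The profile is regular with $\mathbb P_1$-probability tending to one.*

*(b) Given the profile, an event which is overwhelming under $\mathbb P_0$ is overwhelming under $\mathbb P_1$.*

*(c) $\mathbb P_1(\|M^{-1}\|_F^2>nL)\le1/L$, where $\|\cdot\|_F$ is the Frobenius norm.*

*Proof.* The size $m$ is hypergeometric, conditioned to be positive, and this gives (R1). Each family consists of independent half-normal variables; for $u$ and $v$ these are multiplied by a common factor, which lies in $[1,2]$ with probability tending to one. A union bound gives (R2), and Chernoff's bound gives (R3).

The variable $(\det M)^2$ is a product of independent variables $\chi^2_1,\dots,\chi^2_{m-1}$. So the density of $\mathbb P_1$ has second moment $m(m+1)/2$, and (b) follows from the Cauchy–Schwarz inequality.

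By Cramer's rule, the $\mathbb P_1$-mean of $\|M^{-1}\|_F^2$ given $m\ge2$ is $(m-1)^2(m-2)!/(m-1)!=m-1$. Markov's inequality gives (c). □

In the probabilistic arguments below we may therefore fix a regular profile and treat $Z$ as standard normal.

## 4. Simple Facts About Least Squares

A *Gaussian map* between Euclidean spaces is one whose matrix in orthonormal bases has independent standard normal entries. A random vector is *spherical* in $V$ if its law is invariant under the orthogonal maps of $V$. We write $\|w\|_{(\ell)}$ for the largest Euclidean length of $\ell$ coordinates of $w$. We use freely that $\mu/2\le\chi^2_\mu\le2\mu$ with probability at least $1-2e^{-\mu/K}$.

**Lemma 4.1.** *Let $\xi$ be spherical in a subspace of $\mathbb R^n$ of dimension $N$.*

*(a) Overwhelmingly, $\|\xi\|_\infty\le L\|\xi\|_2/\sqrt N$.*

*(b) If $N\ge n/4$ and $1\le\ell\le n/L^3$, then $\|\xi\|_{(\ell)}\le K\sqrt{\ell L/n}\,\|\xi\|_2$ with probability at least $1-2e^{-3\ell L}$.*

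*Proof.* Part (a) is the usual bound for a spherical cap. For (b) we may take $\xi$ standard normal in the subspace. The length of $\ell$ given coordinates exceeds $\sqrt\ell+\sqrt{8\ell L}$ with probability at most $e^{-4\ell L}$, and there are at most $n^\ell$ choices of coordinates. Also, $\|\xi\|_2\ge\sqrt n/4$ except with probability $e^{-n/K}$. □

**Lemma 4.2.** *Let $\Gamma:W\to V$ be a Gaussian map, with $\dim V-\dim W=\mu\ge0$.*

*(a) For fixed $a\in W$, the shortest solution $y$ of $\Gamma^Ty=a$ is spherical in $V$, and $\|y\|_2^2$ is distributed as $\|a\|_2^2/\chi^2_{\mu+1}$.*

*(b) For fixed $a\in V$, the least-squares solution $\Gamma^+a$ is spherical in $W$, and $\|\Gamma^+a\|_2^2=\|\Gamma\Gamma^+a\|_2^2/\chi^2_{\mu+1}$.*

*(c) Let $P$ project onto a uniformly distributed subspace of $V$ of dimension $N\ge L^2$, and fix $a\in V$, $a\neq0$. Then $Pa=\beta a+a'$, where $\beta=\|Pa\|_2^2/\|a\|_2^2$, the vector $a'$ is spherical in $V\cap a^\perp$, and $\|a'\|_2\le\sqrt\beta\,\|a\|_2$. Overwhelmingly, $\beta$ is within a factor $4$ of $N/\dim V$.*

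*Proof.* The statements about sphericity follow from orthogonal invariance. For fixed $a\ne 0$, the variable $\|a\|_2^2/a^T(\Gamma^T\Gamma)^{-1}a$ is $\chi^2_{\mu+1}$ [8, Theorem 3.2.12], which gives (a). For (b), write $\Gamma=U(\Gamma^T\Gamma)^{1/2}$, where the isometry $U$ is independent of $\Gamma^T\Gamma$, and apply the same fact to $U^Ta$. In (c), $\beta$ is distributed as the share of $N$ coordinates in the squared length of a standard normal vector of $V$. □

Fix a sufficiently large constant $K_0\ge6$. Call $\tau$ *admissible* if $\nu:=\tau n$ is an integer with $L^{K_0}\le\nu\le n/20$. For admissible $\tau$ put

$$\ell:=\lfloor\nu/L^3\rfloor .$$

The constants in the next lemma, and in the constructions of Section 5.3, do not depend on $K_0$.

**Lemma 4.3.** *Let $V\subseteq\mathbb R^n$ be a fixed subspace with $\dim V\ge n/4$. Let $F$ and $S$ be fixed disjoint index sets such that $|S|=\nu$ and $\mu:=|F|+|S|-\dim V$ lies in $[\ell,3\ell]$. Overwhelmingly, there exists $q\in V$ with*

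$$(Z^Tq)_F=0,\qquad\tfrac12e\le(Z^Tq)_S\le\tfrac32e,\qquad\|q\|_\infty\lesssim n^{-1/2},\qquad\|Z^Tq\|_\infty\lesssim1 .$$

*Proof.* The space $V_0:=\{y\in V;\ (Z^Ty)_F=0\}$ has dimension $\nu-\mu$. Given the columns of $Z$ in $F$, the map $\Gamma:y\mapsto(Z^Ty)_S$ from $V_0$ to $\mathbb R^S$ is Gaussian. Let $q:=\Gamma^+e$.

Then $\Gamma q=e-Pe$, where $P$ projects onto a uniformly distributed subspace of $\mathbb R^S$ of dimension $\mu$. In Lemma 4.2(c) we have $\beta\le K/L^3$. So Lemma 4.1(a) gives

$$\|Pe\|_\infty\le\beta+2L\sqrt\beta\le\tfrac12 .$$

By Lemma 4.2(b), $\|q\|_2^2\le\nu/\chi^2_{\mu+1}\lesssim1$. The vector $q$ is spherical in $V$, and it is independent of the columns of $Z$ outside $F\cup S$. The last two bounds follow. □

## 5. The Distance Estimates

**5.1** Most of the work goes into two propositions. The first limits the movement of a point in terms of its residual and its gap. The second supplies directions in which this much movement occurs.

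**Proposition 5.1.** *With high probability the following holds for all admissible $\tau$, all $2\le p\le\infty$, and all $x,\sigma\ge0$ with $\|x\|_1\le4$:*

$$\|\Pi_ux\|_p\lesssim\Phi_p(\tau)\left(\frac{\tau^2}{\sqrt n}+\|r\|_\infty+\frac\gamma{\tau\sqrt n}\right).\tag{5.1}$$

*The inequality also holds for $\tau=1/n$, and then the term $\tau^2/\sqrt n$ may be omitted. The same is true of the dual.*

**Proposition 5.2.** *There is a number $\Lambda\lesssim1$ such that the following holds with high probability. For each admissible $\tau$ and each $k\in\{2,3\}$ there is a vector $h$, supported on $J$, with $e^Th=0$ and*

$$h\ge-\Lambda\tau^{-3/2}u,\qquad Bh\le\Lambda\big(\tau^{-3/2}s+\tau^{k-3/2}e\big),\qquad\|h\|_p\gtrsim\tau^{1/2}\Phi_p(\tau)\quad(2\le p\le\infty).$$

*If $k=2$, then also $|(Bh)_i|\le\Lambda\tau^{1/2}$ for all $i\in I$.*

We first deduce Theorems 1.3 and 1.1.

*Proof of Theorem 1.3.* We begin with the upper bounds. Let $x$ be as in Lemma 2.1(b). By Lemma 2.2 and (5.1),

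$$\|x-x^*\|_p\lesssim\Phi_p(\tau)\big(\tau^2/\sqrt n+\delta/\tau\big).\tag{5.2}$$

If $\delta\le n^{-7/2}$, use the version with $\tau=1/n$. Otherwise take an admissible $\tau\approx\tau_3(\delta)$, so that $\tau^3\lesssim\delta\sqrt n$. In either case we obtain the upper bound on $\bar\rho_p$.

Now let $x$ and $y$ be primal and dual optimal for $d'$, and put $D_p:=\|x-x^*\|_p+\|y-y^*\|_p$. This time we bound the gaps by Lemma 2.1(c). For some $\Lambda_1\lesssim1$,

$$D_p\le\Lambda_1\Phi_p(\tau)\left(\frac{\tau^2}{\sqrt n}+\delta+\frac{\delta\sqrt n}\tau D_2\right).\tag{5.3}$$

Suppose $\tau^2\ge2\Lambda_1\delta\sqrt n$. Since $\Phi_2(\tau)=1/\tau$, the case $p=2$ of (5.3) gives $D_2\lesssim(\tau^2/\sqrt n+\delta)/\tau$. Substituting this back into (5.3), we get

$$D_p\lesssim\Phi_p(\tau)\big(\tau^2/\sqrt n+\delta\big).$$

There are three cases.

* If $2\Lambda_1\delta\sqrt n\le n^{-2}$, take $\tau=1/n$, for which the first term is absent.
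* Otherwise take the least admissible $\tau$ with $\tau^2\ge2\Lambda_1\delta\sqrt n$. Then $\tau\approx\tau_2(\delta)$ and $\tau^2\lesssim\delta\sqrt n$.
* If there is no such $\tau$, then $\delta\sqrt n\gtrsim1$ and $\tau_2(\delta)\approx1$. Use (5.2) with the largest admissible $\tau$.

In each case the upper bound on $\rho_p$ follows.

For the lower bounds, fix $k\in\{2,3\}$. Let $\tau$ be the least admissible value with $\tau^k\ge2\delta\sqrt n$, assuming for now that there is one. Then $\tau\approx\tau_k(\delta)$. With $h$ from Proposition 5.2, put

$$\theta:=\frac{\delta\,\tau^{3/2-k}}{\alpha\Lambda},\qquad x:=\alpha(u+\theta h).$$

Since $\alpha\ge1/(2\sqrt n)$, we have $\theta\Lambda\tau^{-3/2}\le1$. Hence $x\ge0$, $e^Tx=1/\lambda$, and

$$Ax=e+\alpha(\theta Bh-s)\le(1+\delta)e,\qquad\|x-x^*\|_p\gtrsim\delta\,\tau^{2-k}\Phi_p(\tau).$$

For $k=3$ this is the lower bound on $\bar\rho_p$.

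For $k=2$, define $b'_i:=(Ax)_i$ if $i\in I$, and $b'_i:=1+\delta$ otherwise. Then $\|b'-e\|_\infty\le\delta$. The point $x$ is feasible for $(A,b',e)$ and complementary to $y^*$, so it is optimal. Every optimal solution is complementary to $y^*$, so it vanishes off $J$ and solves $A_{IJ}x_J=b'_I$. Thus $x$ is the only one.

If no admissible $\tau$ is large enough, then $\tau_k(\delta)\approx1$, and we need only a displacement $\gtrsim\delta$. Take any $j\in J$, and let $x:=x^*+\theta e_j$ and $b':=e+\theta Ae_j$, where $e_j$ is the $j$-th unit vector and $\theta:=\delta/\|d\|_\infty$. This $x$ lies in $X(\delta)$, and it is the unique optimal solution of $(A,b',e)$. □

*Proof of Theorem 1.1.* Let $\delta^*$ be the supremum in (1.1). If $\rho_\infty(\delta)\le\epsilon$, the choice $\tilde x=x^*$ shows that $\delta^*\ge\delta$. If some instance within $\delta$ of $d$ has a unique optimal solution at distance more than $2\epsilon$ from $x^*$, then $\delta^*\le\delta$.

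By Theorem 1.3, both alternatives are governed by the function $\delta\,\tau_2(\delta)^{-1/2}$. This function is increasing, and it consists of three powers of $\delta$, with exponents $1$, $3/4$ and $1$. Its inverse is $\epsilon/\psi(\epsilon)$. Hence $\delta^*\approx\epsilon/\psi(\epsilon)$, except that the upper bound may call for a value $\delta>1/4$. In that event $\epsilon/\psi(\epsilon)\approx1$, and the general bound $\delta^*\le\|d\|_\infty$ suffices. Finally, $\|d\|_\infty\approx1$. □

**5.2** In this subsection we prove Proposition 5.1. Fix a regular profile. By Section 3 and the symmetry between primal and dual, it is enough to treat the primal under $\mathbb P_0$, one value of $\tau$ at a time. Write $h:=\Pi_ux$.

Let $\tau$ be admissible, and let $\Theta$ denote the sum in parentheses in (5.1). Define the following sets.

* $S\subset J$ indexes the $\nu$ smallest $u_j$.
* $T\subset J^c$ indexes the $\ell$ smallest $t_j$.
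* $I'$ is $I$ with the indices of the $\ell$ smallest $v_i$ removed.
* $F:=(J\setminus S)\cup T$ and $R:=J^c\setminus T$.

Thus $F$, $S$ and $R$ partition the columns. Put $V:=\{y\in\mathbb R^{I'};\ v^Ty=0\}$. Then

$$|F|+|S|-\dim V=2\ell+1 .$$

Let $w:=(h,\ \sigma_{I'}/\sqrt n)$, and let $z$ be $w$ with the coordinates $h_F$ deleted. For $y\in V$, formula (3.1) gives $y^TBx=y^TZh$. Hence

$$(Z^Ty,\ \sqrt n\,y)^Tw=y^Tr\qquad\text{for all }y\in V.\tag{5.4}$$

We use (5.4) twice, first to bound $z$ and then to bound $w$. The exceptional events will depend only on $Z$, and not on $x$ or $\sigma$.

**Lemma 5.3.** *Overwhelmingly, $\|z\|_1\lesssim\sqrt n\,\Theta$.*

*Proof.* By (R3), the numbers $t_j$ for $j\in R$ and $\sqrt n\,v_i$ for $i\in I'$ are at least $\ell/(Kn)\gtrsim\tau$. Since $h_R=x_R$, the definition of $\gamma$ gives

$$\|h_R\|_1+\|\sigma_{I'}\|_1/\sqrt n\lesssim\gamma/\tau\le\sqrt n\,\Theta.\tag{5.5}$$

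Take $y=q$ from Lemma 4.3 in (5.4). By (5.5),

$$|(Z^Tq)_S^Th_S|\lesssim\sqrt n\,\|r\|_\infty+\sqrt n\,\Theta\lesssim\sqrt n\,\Theta .$$

Now $h_S=x_S-(u^Tx)u_S$. By (R2), $u^Tx\lesssim n^{-1/2}$. By (R3), $\|u_S\|_1\le K\nu\tau/\sqrt n$. So the second term has $\ell_1$-norm $\lesssim\tau^2\le\sqrt n\,\Theta$. As $x_S\ge0$ and the entries of $(Z^Tq)_S$ lie in $[\frac12,\frac32]$, it follows that $\|x_S\|_1\lesssim\sqrt n\,\Theta$. Hence $\|h_S\|_1\lesssim\sqrt n\,\Theta$. □

**Lemma 5.4.** *Overwhelmingly, $\|w\|_{(\ell)}\le K\tau^{-1/2}\|r\|_\infty+\|z\|_1/\sqrt\ell$.*

*Proof.* Take a $\frac12$-net of the unit sphere in each $\ell$-dimensional coordinate subspace. Their union $\mathcal N$ has at most $(10n)^\ell\le e^{2\ell L}$ elements, and

$$\|w\|_{(\ell)}\le2\max_{a\in\mathcal N}a^Tw .$$

We claim that for each $a\in\mathcal N$, except with probability $Ke^{-3\ell L}$, there is a $y\in V$ for which the vector $\xi:=(Z^Ty,\sqrt n\,y)-a$ satisfies

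$$\xi_F=0,\qquad\|\xi\|_{(\ell)}\le\tfrac14,\qquad\|y\|_2\le K/\sqrt\nu .\tag{5.6}$$

Write $a=(a^1,a^2)$, where $a^1\in\mathbb R^n$ and $a^2\in\mathbb R^{I'}$. Put

$$y^0:=\Pi_Va^2/\sqrt n,\qquad V_a:=V\cap(y^0)^\perp,\qquad F_a:=F\cup\mathrm{supp}(a^1).$$

Let $y^1$ be the shortest vector of $V_a$ such that

$$(Z^Ty^1)_{F_a}=(a^1-Z^Ty^0)_{F_a},$$

and let $y:=y^0+y^1$.

The right side of this equation is independent of the restriction of $Z^T$ to $V_a$. Its length is at most $3$, except with probability $e^{-n/K}$. Moreover, $\dim V_a-|F_a|\ge\nu-3\ell-2\ge\nu/2$. By Lemma 4.2(a), $y^1$ is spherical in $V_a$, and $\|y^1\|_2\le K/\sqrt\nu$ except with probability $Ke^{-\nu/K}$. These exceptional probabilities are less than $e^{-3\ell L}$, because $\ell L\le\nu/L^2$.

The vector $\xi$ vanishes on $F_a$. The rest of it is the sum of three parts.

* On the columns outside $F_a$ it equals $Z^Ty$. Given $y$, these entries are independent and normal, with variance $\|y\|_2^2$.
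* On the rows it contains $\sqrt n\,y^1$.
* On the rows it also contains $\Pi_Va^2-a^2$.

By Lemma 4.1(b), the first two parts have $(\ell)$-norm at most $K\sqrt{\ell L/\nu}\le K/L$. The third has length $|v^Ta^2|/\|v_{I'}\|_2\le KL\sqrt{\ell/n}\le K/\sqrt L$, by (R2). This proves the claim. A union bound shows that, overwhelmingly, (5.6) can be met for all $a\in\mathcal N$.

Order the coordinates of $z$ by decreasing magnitude, and cut them into blocks of size $\ell$. The first block has length at most $\|w\|_{(\ell)}$. The lengths of the others sum to at most $\|z\|_1/\sqrt\ell$. So (5.4) and (5.6) give

$$a^Tw=y^Tr-\xi^Tw\le K\sqrt{n/\nu}\,\|r\|_\infty+\tfrac14\big(\|w\|_{(\ell)}+\|z\|_1/\sqrt\ell\big).$$

Maximize over $a\in\mathcal N$ and rearrange. □

*Proof of Proposition 5.1.* For admissible $\tau$, the two lemmas give $\|h\|_{(\ell)}\lesssim\tau^{-1/2}\Theta$. Apart from the $\ell$ largest, the coordinates of $h$ are at most $\|h\|_{(\ell)}/\sqrt\ell$ in magnitude. Hence, for $p\ge2$,

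$$\|h\|_p\le\big(1+n^{1/p}/\sqrt\ell\big)\|h\|_{(\ell)}\lesssim\Phi_p(\tau)\,\Theta .$$

It remains to treat $\tau=1/n$. As $\Phi_p(1/n)=n^{1/p}\sqrt n$, we need only show that

$$\|h\|_\infty\lesssim\sqrt n\,\|r\|_\infty+n\gamma.\tag{5.7}$$

Regard $M$ as an $m\times m$ matrix, with pseudo-inverse $M^+$. Taking the rows $I$ of $Bx+\sigma=r$ and projecting onto $v^\perp$ gives

$$h_J=M^+\big(r_I-\sigma_I-Z_{IJ^c}\,x_{J^c}\big),\qquad h_{J^c}=x_{J^c}.$$

By (R2), $\|x_{J^c}\|_1\le nL\gamma$ and $\|\sigma_I\|_1\le n^{3/2}L\gamma$.

Put $\zeta:=\|M^+\|_F/\sqrt n$. The following three facts are overwhelming.

* Every row of $M^+$ has length $\lesssim\zeta$. Indeed, the left singular vectors of $M^+$, taken with random signs, are spherical in $u^\perp\cap\mathbb R^J$, so Lemma 4.1(a) applies to them.
* Every entry of $M^+$ has magnitude $\lesssim\zeta/\sqrt n$, because each row is spherical in $v^\perp\cap\mathbb R^I$.
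* Every entry of $M^+Z_{IJ^c}$ has magnitude $\lesssim\zeta$, because the two factors are independent.

Therefore $\|h\|_\infty\lesssim(1+\zeta)(\sqrt n\,\|r\|_\infty+n\gamma)$. Lemma 3.2(c) now gives (5.7). □

**5.3** In this subsection we prove Proposition 5.2. Again we fix a regular profile and an admissible $\tau$, and work under $\mathbb P_0$. All estimates below are overwhelming.

Let $N:=\nu$ if $k=2$, and $N:=\ell$ if $k=3$. Let $J'$ be $J$ with the indices of the $N$ smallest $u_j$ removed. Let $T\subset I^c$ index the $N$ smallest $s_i$. By (R3),

$$u_j\gtrsim\tau/\sqrt n\quad(j\in J'),\qquad s_i\gtrsim\tau\quad(i\notin I\cup T).\tag{5.8}$$

Put $W:=\{h\in\mathbb R^{J'};\ u^Th=e^Th=0\}$. By (3.1), $Bh=\Pi_vZh$ for $h\in W$.

The complement of $W$ in $\mathbb R^{J'}$ has dimension at most two. Taking the trace of the projection onto it, we find an index $j_0\in J'$ such that

$$f:=\Pi_We_{j_0}\quad\text{satisfies}\quad\|f-e_{j_0}\|_2\le K/\sqrt n .$$

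We shall construct $h\in W$ with the following properties:

$$\|h-e_{j_0}\|_\infty\lesssim\nu^{-1/2},\qquad\|h\|_2\gtrsim\tau^{-1/2},\tag{5.9}$$

$$|(Bh)_i|\lesssim\tau^{-1/2}\quad(i\notin I\cup T),\qquad(Bh)_i\lesssim\tau^{k-3/2}\quad(i\in I\cup T).\tag{5.10}$$

For $k=2$ the last bound will hold in absolute value.

This is enough. If $K_0$ is large, (5.9) gives $h_{j_0}\ge1/2$, and so

$$\|h\|_p\ge\max\{\tfrac12,\ n^{1/p-1/2}\|h\|_2\}\gtrsim\tau^{1/2}\Phi_p(\tau).$$

The other assertions of the proposition follow on comparing (5.9) and (5.10) with (5.8).

*The case $k=2$.* Let $V:=\{y\in\mathbb R^{I\cup T};\ v^Ty=0\}$ and $W_0:=W\cap f^\perp$. The restriction $\Gamma$ of $\Pi_VZ$ to $W_0$ is a Gaussian map, and $\mu:=\dim V-\dim W_0$ lies in $[2\nu,3\nu]$. The vector $a:=\Pi_VZf$ is normal in $V$ and independent of $\Gamma$. Put

$$g:=\Gamma^+a,\qquad h:=f-g .$$

The squared lengths of $\Gamma g$ and $a-\Gamma g$ are $\|f\|_2^2$ times chi-square variables, with $\dim W_0$ and $\mu$ degrees of freedom. By Lemma 4.2(b), $\|g\|_2^2\approx n/\nu=1/\tau$. Since $g$ is spherical in $W_0$, we have $\|g\|_\infty\lesssim\nu^{-1/2}$. As $g\perp f$, this gives (5.9).

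On $I\cup T$ the vector $Bh$ equals $a-\Gamma g$. This is spherical in $V$ and has length $\lesssim\sqrt\nu$, so its entries have magnitude $\lesssim\tau^{1/2}$. The other rows of $Z$ are independent of $h$, and for them $|(Bh)_i|=|(Zh)_i|\le L\|h\|_2\lesssim\tau^{-1/2}$. This gives (5.10).

*The case $k=3$.* Let $S\subset I$ index the $\nu$ smallest $v_i$, and put $F:=(I\setminus S)\cup T$. Then $|F|+|S|-\dim W$ lies in $[2\ell,3\ell]$. Apply Lemma 4.3, with $Z$ and $W$ in place of $Z^T$ and $V$, to obtain $q\in W$.

The space $W_1:=\{h\in W;\ (Zh)_F=0\}$ contains $q$. It is a uniformly distributed subspace of $W$, of dimension between $\nu/2$ and $\nu$. Let $P$ project onto it. By Lemma 4.2(c), $Pf=\beta f+f'$ with $\beta\approx\tau$. Put $h^1:=Pf/\beta$. By Lemma 4.1(a),

$$\|h^1-e_{j_0}\|_\infty\lesssim\nu^{-1/2},\qquad\|h^1\|_2\lesssim\tau^{-1/2}.$$

The vector $h^1$ depends only on the rows of $Z$ in $F$, and $Zh^1$ vanishes on those rows. Hence $\zeta:=\|Zh^1\|_\infty\lesssim\tau^{-1/2}$. Define

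$$h:=h^1-2\zeta q .$$

Then

$$(Zh)_F=0,\qquad(Zh)_S\le0,\qquad\|Zh\|_\infty\lesssim\tau^{-1/2},\qquad\|h-e_{j_0}\|_\infty\lesssim\nu^{-1/2}.$$

Since $h\in W_1$, we have $\frac12\le h_{j_0}=h^TPf\le\sqrt\beta\,\|h\|_2$. This gives (5.9).

Finally, $Bh=Zh-(v^TZh)v$. Only the rows in $S$ contribute to $v^TZh$, so (R3) gives

$$|v^TZh|\le\|v_S\|_1\|Zh\|_\infty\lesssim\frac{\nu\tau}{\sqrt n}\,\tau^{-1/2}=\sqrt n\,\tau^{3/2}.$$

As $\|v\|_\infty\le L/\sqrt n$, and $Zh\le0$ on $I\cup T$, we obtain (5.10). □

## 6. Two Consequences

We first recall the algorithm of [9, Section 4]. From the input $\bar d=(\bar A,\bar b,\bar c)$ and $\bar\delta$ it forms

$$d_1:=(\bar A+\bar\delta ee^T,\ \bar b-\bar\delta e,\ \bar c-\bar\delta e),\qquad d_2:=(\bar A-\bar\delta ee^T,\ \bar b+\bar\delta e,\ \bar c+\bar\delta e).$$

Write $d_i=(A_i,b_i,c_i)$. If both instances have optimal solutions, the algorithm returns as $\bar\epsilon$ the radius of the smallest $\ell_\infty$-ball containing

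$$\bar X:=\{x\in\mathrm{Feas}(d_2);\ c_2^Tx\ge\mathrm{val}(d_1)\}.$$

*Proof of Theorem 1.2.* Both $d_1$ and $d_2$ are within $3\bar\delta/2$ of $d$. If $\delta_0$ is small, Lemma 2.1(a) shows that both have optimal solutions and that $\bar X\subseteq X(K\bar\delta)$.

Since $\|\bar d-d\|_\infty\le\bar\delta/2$, we have

$$A_2\le A,\qquad b_2\ge(1+\bar\delta/2)e,\qquad c_2\ge e .$$

Also, $\mathrm{Feas}(d_1)\subseteq\mathrm{Feas}(d)$ and $c_1\le(1-\bar\delta/2)e$, so $\mathrm{val}(d_1)\le\mathrm{val}(d)-\bar\delta/4$. Hence $X(\bar\delta/4)\subseteq\bar X$.

As $x^*\in X(\bar\delta/4)$, it follows that

$$\tfrac12\,\bar\rho_\infty(\bar\delta/4)\le\bar\epsilon\le\bar\rho_\infty(K\bar\delta).$$

By Theorem 1.3, $\bar\epsilon\approx\bar\delta\,\tau_3(\bar\delta)^{-3/2}$. This function of $\bar\delta$ consists of three powers, with exponents $1$, $1/2$ and $1$, and its inverse is $\epsilon/\psi(\epsilon)^3$. □

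The second consequence concerns the error bound studied in [2]. The *duality gap* of a pair of probability vectors $(x,y)$ is $\max_i(Gx)_i-\min_j(G^Ty)_j$.

**Corollary 6.1.** *For the $n\times n$ standard Gaussian game, let $H$ be the least number such that every pair of probability vectors is within Euclidean distance $H$ times its duality gap of the equilibrium. With high probability, $H\approx n^2$.*

*Proof.* Suppose $\max_i(Gx)_i=\kappa+\delta$ with $0<\delta\le1/5$. Then $x/\lambda\in X(\delta/\lambda)$. By Theorem 1.3, $x$ is within distance $\lesssim n^2\delta$ of the optimal strategy $\lambda x^*$. For $\delta>1/5$ this is trivial. Replacing $G$ by $-G^T$ gives the same bound for the other player. The duality gap is the sum of the two players' values of $\delta$, so $H\lesssim n^2$.

Conversely, take $k=3$ and $\delta=n^{-4}$ in the proof of Theorem 1.3. The point $x$ constructed there satisfies $e^Tx=1/\lambda$, $Ax\le(1+\delta)e$ and $\|x-x^*\|_2\gtrsim n^2\delta$. So $\lambda x$ is a probability vector, and together with the optimal row strategy it has duality gap at most $\lambda\delta$. Hence $H\gtrsim n^2$. □
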